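\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\erf}{erf}
\begin{document}

\title{The Asymptotically Exact Side Loss of High-Resolution Two-Description Quantizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When its two sources coincide, the lattice-based robust distributed code of Elzouki, Dumitrescu and Chen exceeds the multiple description sum-rate limit by two terms. One comes from the shape of the central cells and the other from the side quantizers. We determine the least possible value of the second term for entropy-coded quantizers in the high resolution limit, up to an error per block that vanishes as the dimension $n$ grows. The source may have any continuous density with finite second moment and entropy. Suppose that the intersections of the side cells have volumes within a factor $e^M$ of each other. Then the optimum is $-\log\erf((M+e)/(2\sqrt n))$ nats if a conditionally coded refinement layer is allowed, and $\frac12\log2-\log\erf((M+e)/\sqrt{2n})$ nats if it is not. The lower bounds hold for all index assignments and side codebooks, and they are attained with central cells shaped like those of any given lattice. In particular, no labeling of a lattice beats the sphere constant of Vaishampayan, Sloane and Servetto by more than $o(1)$ bits per block. With unrestricted volumes, the side loss is zero with the refinement layer and tends to half a bit per block without it.
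\end{abstract}

\section{Introduction}

In multiple description coding (MDC), a source is represented by two messages. Either message yields a coarse reconstruction, and the pair yields a fine one. The quadratic Gaussian problem was solved by Ozarow \cite{Oz} and El Gamal and Cover \cite{EGC}, and Zamir \cite{Zamir} extended the solution to general sources at high resolution. For a block $X$ of $n$ samples, side distortion $d_s\to0$ and central distortion $d_c=o(d_s)$, the limiting sum-rate per sample is
\[
R_{MD}=\frac2n h(X)-\frac12\log\big(4(2\pi e)^2d_sd_c\big).
\]

Elzouki, Dumitrescu and Chen \cite{EDC} designed a robust distributed code that approaches this limit when both encoders observe the same source. It labels the points of an intermediate lattice with pairs of side indices, and sends a refinement by Slepian--Wolf coding. In dimension $n$ its sum-rate has the form
\begin{equation}\label{form}
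R=\frac2n h(X)+\frac12\log\frac{G\,\Gamma}{4d_sd_c}.
\end{equation}
Here $G$ is the normalized second moment of the central lattice, and $\Gamma$ tends to that of the side lattice. Thus $n(R-R_{MD})$ is the sum of the usual space-filling loss $\frac n2\log(2\pi eG)$ and the {\it side loss} $\frac n2\log(2\pi e\Gamma)$. We ask how far the side loss can be reduced.

Vaishampayan, Sloane and Servetto \cite{VSS} obtained $\Gamma=G(S_n)$, the normalized second moment of a ball. Huang and Wu \cite{HW} showed that this is asymptotically optimal when the side reconstructions are the points of a given sublattice. Without such a restriction it is not optimal for $n=1$, as the index assignments of Balogh and Csirik \cite{BC} show. Goyal, Kelner and Kova\v{c}evi\'c \cite{GKK} observed that it helps to shrink the cells whose side errors are large, and Tian and Hemami \cite{TH1,TH2} showed that unequal cells gain $0.4$ dB in the scalar case. Further scalar gains appear in \cite{CTBH}, and a conditionally coded second stage appears in \cite{FZ}. For unrestricted labelings in high dimension, the only published lower bound that we know is the consequence $\Gamma\ge1/(2\pi e)$ of Ozarow's argument.

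We find the optimal side loss, including its constant term, as a function of how unequal the cells are allowed to be. Throughout, the two sources are identical, rates are entropies, and the high resolution limit is taken before $n\to\infty$. The construction develops the idea of unequal cells from \cite{GKK,TH1,TH2}. The main contribution is the converse, which rests on a local limit bound for the information density of every code that nearly meets Ozarow's bound. One step concerns inner products of independent vectors and is related to anti-concentration results for large subsets of Gaussian space or the cube \cite{CR,RY}. In our setting the vectors range over arbitrary codebooks, whose regularity must first be deduced from the near-optimality of the code.

Section \ref{sec:form} defines the codes, and Section \ref{sec:first} refines Ozarow's bound. The main results are stated in Section \ref{sec:main}, and the codes that attain them are described in Section \ref{sec:scheme}. Section \ref{sec:concl} lists what remains open. The converse is proved in the appendices.

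\section{Problem Formulation}\label{sec:form}

Logarithms are natural. We write $\gamma_t$ for the centered Gaussian law, or its density, with variance $t$ per coordinate. The symbols $N_t,N_t'$ denote vectors with law $\gamma_t$, independent of everything introduced before them.

A {\it source} is a random vector $X\in\R^n$ with a continuous pdf $f$, with $\E\|X\|^2<\infty$ and with finite $h(X)$. Lower semicontinuity of $D(\cdot\|\gamma_1)$ gives
\begin{equation}\label{usc}
\limsup_k h(X_k)\le h(X)\quad\text{whenever }\E\|X_k-X\|^2\to0.
\end{equation}

A {\it code} consists of three discrete functions $W_0,W_1,W_2$ of $X$ with finite entropy, where $W_0$ determines $(W_1,W_2)$, and of arbitrary reconstructions $a=a(W_1)$, $b=b(W_2)$ and $\hat X=\hat X(W_0)$. Its sum-rate and distortions are given by
\begin{align}
nR&=H(W_1)+H(W_2)+H(W_0|W_1,W_2)=I(W_1;W_2)+H(W_0),\label{rate}\\
2nd_s&=\E\|X-a\|^2+\E\|X-b\|^2,\qquad nd_c=\E\|X-\hat X\|^2.\nonumber
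\end{align}
The conditional entropy is the rate of the refinement layer. The code is {\it single-layer} if $W_0=(W_1,W_2)$, that is, if it is an ordinary entropy-coded two-description quantizer. The level sets of $(W_1,W_2)$ are the {\it joint cells}, and those of $W_0$ are the {\it central cells}. Let $V$ and $V_0$ be the logarithms of the volumes of the joint cell and the central cell that contain $X$.

The normalized second moment of a set $\mathcal S$ of volume $\nu$ is $\min_y\int_{\mathcal S}\|x-y\|^2dx/(n\nu^{1+2/n})$. For the Voronoi cell of a lattice $\Lambda$ it is denoted by $G_\Lambda$.

Fix $n$ and the source. A {\it family} is a sequence of codes along which $d_s$ and the supremum of the diameters of the joint cells tend to $0$. We say that the family has
\begin{itemize}
\item {\it shape} $G$ if, with probability tending to $1$, the central cell of $X$ has normalized second moment at least $G$;
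\item {\it spread} $M\in[0,\infty]$ if, with probability tending to $1$, $V$ lies in an interval of length $M$, which may depend on the code.
\end{itemize}
Every family has shape $G(S_n)$ and spread $\infty$. Let $\mathcal F_1(M,G)$ be the class of families with spread $M$ and shape $G$, and let $\mathcal F_2(M,G)$ be its subclass of single-layer families. Given $G$, we define $\Gamma$ by (\ref{form}). The side loss is
\begin{equation}\label{sigma}
\sigma\triangleq\frac n2\log(2\pi e\Gamma)=nR-2h(X)+\frac n2\log\frac{8\pi e\,d_sd_c}{G}.
\end{equation}

For identical sources, the joint cells of the scheme in \cite{EDC} are translates of one fundamental cell of the intermediate lattice, so its spread is $0$. Its sum-rate is at least (\ref{rate}). Our lower bounds therefore apply to it.

\section{An Ozarow-type Bound}\label{sec:first}

Define $\delta\triangleq I(W_1;W_2)-h(X)+\frac n2\log(8\pi ed_s)$, so that
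\begin{equation}\label{split}
\sigma=\delta+\frac n2\log\frac{d_c}{G}-h(X|W_0).
\end{equation}
Both $\sigma$ and $\delta$ are unchanged when the source and the code are scaled together. After scaling to $d_s=1$, let
\[
m=\frac{a+b}2,\quad r=\frac{a-b}2,\quad w=X-m,\quad Z=m+N_1,\quad \alpha=a-Z,\quad\beta=b-Z,
\]
and
\[
I_0=I(W_1;W_2|Z),\qquad D_1=\E D(P_{\alpha|W_1}\|\gamma_2),\qquad D_2=\E D(P_{\beta|W_2}\|\gamma_2).
\]
The next lemma is Ozarow's argument, with the noise added to $m$ and with the slack retained.

\begin{lemma}\label{l:oz}
Every code with $d_s=1$ satisfies $\delta\ge I_0+D_1+D_2+(\E\|w\|^2)^2/(8n)$.
\end{lemma}
\begin{IEEEproof}
Put $d=\E\|w\|^2/n$. Since $\E\|r\|^2+\E\|w\|^2=n$, we have $d\le1$ and $\E\|\alpha\|^2=\E\|\beta\|^2=n(2-d)$. Hence
\[
D_1+D_2=n\log(4\pi e)-nd/2-h(Z|W_1)-h(Z|W_2).
\]
Also $I(W_1;W_2)=I_0+h(Z)+h(N_1)-h(Z|W_1)-h(Z|W_2)$. Therefore $\delta=I_0+D_1+D_2+h(Z)-h(X)+nd/2$. From $h(Z)-h(N_1)=I(X;Z)\ge h(X)-h(X-Z)$ we get
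\begin{equation}\label{hZ}
h(Z)\ge h(X)-\tfrac n2\log(1+d).
\end{equation}
Finally, $d-\log(1+d)\ge d^2/4$ on $[0,1]$.
\end{IEEEproof}

Unequal central cells carry a cost, which is measured by the convex function
\[
g(v)\triangleq\tfrac n2\big(e^{2v/n}-1\big)-v\ge0 .
\]
Note that $g(v)=v^2/n+O(|v|^3/n^2)$ for $|v|\le n$.

\begin{lemma}\label{l:cen}
Along any family with shape $G$, there are numbers $v^*$ and events $\mathcal E$ with $\PP[\mathcal E]\to1$ such that $\sigma\ge\delta+\E[g(V_0-v^*)\one_{\mathcal E}]-o(1)$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal E$ be the event that the central cell has normalized second moment at least $G$ and that $f$ is everywhere on this cell at least $1-\epsilon$ times its average over the cell. Since $f$ is continuous, we can let $\epsilon\to0$ so slowly that $\PP[\mathcal E]\to1$. Put $G'=(1-\epsilon)G$ and $v^*=\frac n2\log(d_c/G')$. Write the conditional distortion in a cell as $td_c$, so that $\E t=1$, and let $h_0$ be the conditional differential entropy in that cell.

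On $\mathcal E$ we have $h_0\le V_0$ and $e^{2(V_0-v^*)/n}\le t$, whence $h_0-v^*\le\frac n2(t-1)-g(V_0-v^*)$. Off $\mathcal E$, the Gaussian bound on entropy gives $h_0-v^*\le\frac n2(t-1)+\frac n2\log(2\pi eG')$. Average these inequalities and use (\ref{split}).
\end{IEEEproof}

In particular, $\liminf\sigma\ge0$ along every family with shape $G$.

\section{Main Results}\label{sec:main}

For $\kappa\in\{1,2\}$ and $M\in[0,\infty]$, define
\begin{equation}\label{star}
\sigma^*_\kappa(n,M)\triangleq-\log\int_{-(M+e)/2}^{(M+e)/2}\frac{e^{-\kappa v^2/n}}{\sqrt{\pi n}}\,dv
=\frac12\log\kappa-\log\erf\left(\frac{M+e}{2}\sqrt{\frac\kappa n}\right).
\end{equation}

\begin{theorem}\label{t:main}
There is a sequence $\epsilon_n\to0$ such that the following holds for every $n$, every source in $\R^n$, every $M\in[0,\infty]$ and $\kappa\in\{1,2\}$.
\begin{itemize}
\item[1)] For every $G>0$, every family in $\mathcal F_\kappa(M,G)$ has $\liminf\sigma\ge\sigma^*_\kappa(n,M)-\epsilon_n$.
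\item[2)] For every lattice $\Lambda\subset\R^n$, some family in $\mathcal F_\kappa(M,G_\Lambda)$ has $d_c/d_s\to0$ and $\limsup\sigma\le\sigma^*_\kappa(n,M)+\epsilon_n$.
\end{itemize}
\end{theorem}

Part 1) is proved in Appendix \ref{a:conv} and part 2) in Section \ref{sec:scheme}. By Stirling's formula, both $\frac n2\log(2\pi eG(S_n))$ and $\sigma^*_\kappa(n,0)$ equal $\frac12\log(\pi n)-1+o(1)$. This gives the first consequence.

\begin{coro}
Every family with shape $G$ and joint cells of equal volume satisfies $\liminf\Gamma\ge G(S_n)(1-o(1/n))$, where the error term depends only on $n$.
\end{coro}

Thus the side lattice constant in \cite{EDC} cannot be lowered beyond $G(S_n)(1-o(1/n))$ by any injective labeling of the intermediate lattice or any choice of side reconstructions. The labeling need not be shift-invariant, and the side cells may have different sizes. At the other extreme, $\sigma_2^*(n,\infty)=\frac12\log2$.

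\begin{coro}
Every single-layer family with shape $G$ has $\liminf\sigma\ge\frac12\log2-\epsilon_n$. For $G=G_\Lambda$, some such family has $\limsup\sigma\le\frac12\log2+\epsilon_n$.
\end{coro}

The refinement layer removes this half bit, and it does so in every dimension.

\begin{theorem}\label{t:zero}
For every $n$, every source and every lattice $\Lambda\subset\R^n$, some family in $\mathcal F_1(\infty,G_\Lambda)$ has $d_c/d_s\to0$ and $\sigma\to0$. No family in this class has $\liminf\sigma<0$.
\end{theorem}

\begin{remark}
The following picture, which is not used in the proofs, explains (\ref{star}). In an ideal code, the volume of a joint cell is proportional to a Gaussian density evaluated at $a-b$. Its logarithm is then nearly normal with variance $n/2$. Confining it to a window costs minus the logarithm of the probability of the window, and the two edges of the window add $e$ to its effective length. In a single-layer code, a deviation $v$ also costs $g(v)\approx v^2/n$ in central distortion, which doubles the exponent.
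\end{remark}

\section{Detailed Operation of the Proposed Scheme}\label{sec:scheme}

\subsection{Encoding and Decoding}

A {\it profile} is a pdf $\varphi$ that is continuous and positive on a closed ball of $\R^n$ and zero elsewhere. For large $L$, let $\phi$ be the pmf on $\mathbb Z^n$ proportional to $\varphi(t/L)$. Cut $[0,1)^n$ into slabs of volumes $\phi(t)$, one for each $t$ in the support of $\phi$, and repeat this partition periodically. Fix $\eta>0$, a large integer $N$ and a small scale $\varepsilon$.

\noindent{\bf Encoder.} If $X/\varepsilon$ lies in slab $t$ of the cube $k+[0,1)^n$, compute
\[
i=k+\lceil t/2\rceil,\qquad j=k-\lfloor t/2\rfloor ,
\]
with coordinatewise rounding. Since $i-j=t$, the pair $(i,j)$ determines $(k,t)$. The slabs are then subdivided, in the same way in every cube.
\begin{itemize}
\item For $\kappa=1$, put $(W_1,W_2)=(i,j)$. Scale $\Lambda$ to have cell volume $(1+\eta)/N^2$. The central cells are the intersections of its Voronoi cells with the slabs. For large $N$ there are at most $N^2$ of them per cube.
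\item For $\kappa=2$, intersect slab $t$ with the Voronoi cells of $\Lambda$ scaled to have cell volume $(1+\eta)\phi(t)/N^2$. For large $N$ there are at most $N^2$ pieces per slab. Give them distinct labels $(u_1,u_2)\in\{1,\dots,N\}^2$, and put $W_1=(i,u_1)$ and $W_2=(j,u_2)$.
\end{itemize}

\noindent{\bf Decoder.} The side decoders output $a=\varepsilon i$ and $b=\varepsilon j$. The central decoder outputs $\varepsilon$ times the center of the Voronoi cell.

\begin{proposition}\label{p:ach}
Suppose that $\log\varphi$ ranges over an interval of length at most $M$ on the support of $\varphi$. Then, for any real $c$, some family in $\mathcal F_\kappa(M,G_\Lambda)$ has $d_c/d_s\to0$ and
\begin{equation}\label{ach}
\limsup\sigma\le D(\varphi\|\gamma_1)+(\kappa-1)\int\varphi\; g(\log\varphi-c).
\end{equation}
\end{proposition}
\begin{IEEEproof}
We take the limits $\varepsilon\to0$, $N\to\infty$, $L\to\infty$ and $\eta\to0$ in this order, and write $o(1)$ accordingly. As $\varepsilon\to0$, the law of $X/\varepsilon$ modulo $\mathbb Z^n$ tends to the uniform law in total variation, by Scheff\'e's theorem.

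For each of the partitions defined by $i$, $j$, $k$ and $(i,j)$, the entropy plus the mean log-volume equals $h(X')$, where $X'$ is drawn uniformly from the cell of $X$. This is at least $h(X)$, and it tends to $h(X)$ by (\ref{usc}). The cells of $i$, $j$ and $k$ have volume $\varepsilon^n$. Hence $H(i)$, $H(j)$, $H(k)$ and $H(i,j)-H(\phi)$ all equal $h(X)-n\log\varepsilon+o(1)$.

Every coordinate of $X/\varepsilon-i+t/2$ and of $X/\varepsilon-j-t/2$ has modulus at most $1$. So $4d_s=\varepsilon^2L^2s^2(1+o(1))$, where $ns^2=\int\|t\|^2\varphi$. The Voronoi cells cut by slab boundaries have vanishing total probability, and cutting does not enlarge the error. A diagonal sequence therefore has shape $G_\Lambda$ and spread $M$, and satisfies $d_c/d_s\to0$.

For $\kappa=1$ we have $H(W_0)\le H(k)+2\log N$ and $d_c=G_\Lambda\varepsilon^2N^{-4/n}(1+o(1))$. Since $H(\phi)=h(\varphi)+n\log L+o(1)$, relation (\ref{sigma}) gives
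\[
\limsup\sigma\le\tfrac n2\log(2\pi es^2)-h(\varphi)\le D(\varphi\|\gamma_1).
\]
For $\kappa=2$ we have $nR\le H(i)+H(j)+2\log N$ and $d_c=G_\Lambda\varepsilon^2N^{-4/n}\sum_t\phi(t)^{1+2/n}(1+o(1))$. Thus
\[
\limsup\sigma\le\tfrac n2\log(2\pi es^2)+\tfrac n2\log\int\varphi^{1+2/n}.
\]
By $\log x\le x-1$, the last term is at most $-h(\varphi)+\int\varphi\,g(\log\varphi-c)$.
\end{IEEEproof}

\subsection{Choice of the Profile}

Restricting $\gamma_1$ to larger and larger balls makes $D(\varphi\|\gamma_1)$ tend to $0$. Together with Section \ref{sec:first}, this proves Theorem \ref{t:zero}.

\begin{IEEEproof}[Proof of Theorem \ref{t:main}, part 2)]
Here $o(1)$ refers to $n\to\infty$ and is uniform in $M$. Replacing $M$ by $\min(M,n^{3/5})$ changes $\sigma^*_\kappa$ by $o(1)$, so assume $M\le n^{3/5}$. Let $x=(\|t\|^2-n)/2$, and let $\bar x$ be the point of $[-M/2,M/2]$ nearest to $x$. Choose
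\[
\varphi(t)=A^{-1}\gamma_1(t)\exp\big(x-\bar x-(\kappa-1)\bar x^2/n\big)\,\one\{x\le M/2+1\},
\]
where $A$ normalizes. On the support, $\log\varphi=c-\bar x-(\kappa-1)\bar x^2/n$ for a constant $c$, and this ranges over an interval of length at most $M$. Moreover $g(\log\varphi-c)=\bar x^2/n+o(1)$. The right side of (\ref{ach}) is therefore $-\log A+\E_\varphi[x-\bar x]+o(1)$.

Under $\gamma_1$, the variable $x$ has a centered gamma density. It differs from $e^{-x^2/n}/\sqrt{\pi n}$ by $o(n^{-1/2})$ uniformly and by $o(1)$ in $L^1$. The regions $x<-M/2$ and $M/2<x\le M/2+1$ are accounted for by
\[
\int_{-\infty}^1e^y\,dy=e,\qquad\int_{-\infty}^1ye^y\,dy=0,
\]
where $y=x-\bar x$. The first identity gives $A=(1+o(1))e^{-\sigma_\kappa^*(n,M)}$. The second gives $\E_\varphi[x-\bar x]=o(n^{-1/2})/A=o(1)$.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

For identical sources at high resolution, the side loss of the scheme in \cite{EDC} is tied to the equal volumes of its intermediate cells. With equal volumes the optimum is $\frac12\log(\pi n)-1+o(1)$ nats per block. A bounded loss requires volume ratios of order $e^{\Omega(\sqrt n)}$. With unrestricted volumes, the refinement layer is asymptotically worth half a bit per block.

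Our argument gives no rate for $\epsilon_n$, and it does not determine the best central shape $G$. We have also not determined the optimum for equal volumes or single-layer codes in a fixed dimension, or for sources that differ.

\appendices

\section{Proof of Theorem \ref{t:main}, Part 1)}\label{a:conv}

Suppose that the claim fails for some $\kappa$, and write $\sigma^*=\sigma^*_\kappa(n,M)$. Then there are $\epsilon>0$ and infinitely many $n$, each with its own source, $M$, $G$ and family, such that $\liminf\sigma<\sigma^*-\epsilon$. In particular $\sigma^*>\epsilon$, so $M=O(\sqrt n)$ if $\kappa=1$.

For each such $n$, select one code with $\sigma<\sigma^*-\epsilon$ and scale it to $d_s=1$. Let $p,p_1,p_2$ be the pmfs of $(W_1,W_2)$, $W_1$ and $W_2$. By (\ref{usc}), the continuity of $f$ and Lemma \ref{l:cen}, a code far enough along the family has the following properties.
\begin{itemize}
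\item[(H1)] $h(S)\le h(X)+1$ for every random vector $S$ with $\E\|S-X\|^2\le10n$.
\item[(H2)] On an event $\mathcal E$ of probability at least $1-1/n$, $V$ lies in a fixed interval of length $M$ and $|\log p(W_1,W_2)-V-\log f(Z)|\le1/n$.
\item[(H3)] $\sigma\ge\delta+(\kappa-1)\E[g(V-v^*)\one_{\mathcal E}]-1/n$.
\end{itemize}
In all three appendices, asymptotic notation refers to $n\to\infty$ along these codes, and $c$ denotes a positive constant that may vary. Since $e^{-\sigma^*}$ is of order $\min\{1,(M+e)/\sqrt n\}$, we have $\sigma^*=O(\log n)$ and $\delta=O(\log n)$. The following local limit bound is proved in Appendix \ref{a:llt}.

\begin{proposition}\label{p:llt}
Fix $\eta>0$ and a continuous pdf $\Omega$ on $\R$ whose Fourier transform has compact support. There are random variables $\Xi,\xi$, an event $\mathcal G\subset\mathcal E$ and a probability measure $\varpi$ on $\R$ such that
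\[
\E\Xi\le\delta+\eta,\qquad\E e^{-\Xi}\le1,\qquad\PP[\mathcal G^c]=O(n^{-c}),\qquad|\Xi-\xi-V|\le1/n\ \text{ on }\mathcal G,
\]
and, uniformly in $x\in\R$,
\begin{equation}\label{llt}
\E\big[\one_{\mathcal G}e^{-\Xi}\,\Omega(\xi-x)\big]\le(\varpi*\gamma_{n/2})(x)+o(n^{-1/2}).
\end{equation}
\end{proposition}

Fix $\eta\in(0,1/2)$, and let $\Omega$ be a Fej\'er density with mass at least $1-\eta$ in $[-\eta,\eta]$. Put
\[
\bar g=(\kappa-1)\min\{(V-v^*)^2/n,\ \log n\},\qquad y=\sigma^*+1-\Xi-\bar g,\qquad\tau(y)=\max(y,0)\,e^{1-y}.
\]
Then $\bar g\le(\kappa-1)g(V-v^*)+o(1)$ uniformly, and
\begin{equation}\label{y}
y\le e^{\sigma^*}e^{-\Xi}\,\tau(y)e^{-\bar g}.
\end{equation}

Suppose that $\mathcal G$ occurs and $|x-\xi|\le\eta$. As a function of $V$, $\bar g$ has Lipschitz constant $o(1)$. Hence $x+y$ lies in a fixed interval $J$ of length $(1+o(1))M+4\eta$. Define
\[
\psi_0(x)=\sup_{v\in J}\tau(v-x),\qquad\psi(x)=\psi_0(x)\,e^{-(\kappa-1)(x+v^*)^2/n}.
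\]
The function $\tau$ is unimodal with maximum $1$ and integral $e$. So $0\le\psi_0\le1$ and $\int\psi_0=|J|+e$. We claim that
\begin{equation}\label{psi}
\tau(y)e^{-\bar g}\le(1+o(1))\psi(x)+1/n .
\end{equation}
For $\kappa=1$ this is immediate. For $\kappa=2$, the left side is at most $1/n$ unless $0\le y\le2\log n$ and $|V-v^*|\le\sqrt{n\log n}$. In that case $x=-V+O(\log n)$, so $\bar g=(x+v^*)^2/n+o(1)$, and (\ref{psi}) follows.

Integrate (\ref{psi}) against $\Omega(\xi-x)\,dx$ over $|x-\xi|\le\eta$. By (\ref{y}) and (\ref{llt}),
\begin{equation}\label{Ey}
\E[y\one_{\mathcal G}]\le e^{\sigma^*}\left[\frac{1+o(1)}{1-\eta}\int\psi\,(\varpi*\gamma_{n/2})+o(n^{-1/2})\int\psi+\frac1n\right].
\end{equation}
For both values of $\kappa$ we have $\int\psi=O(\min\{M+e,\sqrt n\})$. The last two terms thus contribute $o(1)$.

For every $x_0$ there is an $x_1$ such that $\psi(x)\gamma_{n/2}(x-x_0)\le\psi_0(x)e^{-\kappa(x-x_1)^2/n}/\sqrt{\pi n}$ for all $x$. Among functions with values in $[0,1]$ and integral $|J|+e$, the indicator of the interval centered at $x_1$ maximizes the integral against this Gaussian. Comparing with (\ref{star}), we get $\int\psi\,(\varpi*\gamma_{n/2})\le(1+2\eta+o(1))e^{-\sigma^*}$. Hence (\ref{Ey}) yields $\E[y\one_{\mathcal G}]\le1+6\eta+o(1)$.

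Finally, $-\Xi\le\log n+e^{-\Xi}/n$, so $\E[(\sigma^*+1-\Xi)\one_{\mathcal G^c}]\le o(1)$. Adding the last two bounds gives
\[
\sigma^*\le\E\Xi+\E[\bar g\one_{\mathcal G}]+6\eta+o(1)\le\sigma+7\eta+o(1),
\]
where we used (H3). This contradicts $\sigma<\sigma^*-\epsilon$ when $7\eta<\epsilon$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{p:llt}}\label{a:llt}

We need some notation and three lemmas, which are proved in Appendix \ref{a:lem}.

Auxiliary variables of the {\it first side} are generated from $(Z,W_1)$ with fresh randomness, and those of the {\it second side} from $(Z,W_2)$. In particular, let
\[
T_1=\alpha+N_{\log n},\qquad T_2=\beta+N'_{\log n}.
\]
Let $Q$ be the law under which $(Z,W_1)$ and $(Z,W_2)$ keep their distributions, but $W_1$ and $W_2$ are conditionally independent given $Z$. Auxiliary variables are generated by the same rules under every law that we consider. Below, $F$ is any complex function of $Z$, $W_1$ and first-side variables with $|F|\le1$, and $F'$ is any such function for the second side. A {\it product event} is an event whose indicator has the form $FF'$.

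\begin{lemma}\label{l:decay}
Fix $\Theta>0$. There is a disjoint union $\mathcal G_0$ of two product events such that $\PP[\mathcal G_0^c]=O(n^{-c})$ and, for all large $n$, all $|\theta|\le\Theta$ and all $F,F'$,
\[
\big|\E_Q[\one_{\mathcal G_0}FF'e^{\ii\theta\langle\alpha,\beta\rangle}]\big|\le2e^{-cn\theta^2}.
\]
\end{lemma}

\begin{lemma}\label{l:clt}
There is a real function $C$ of $(Z,T_1,T_2)$ such that, for fixed $\lambda$ and $\theta=\lambda/\sqrt n$, uniformly in $F,F'$,
\[
\E_Q[FF'e^{\ii\theta\langle\alpha,\beta\rangle}]=e^{-2\lambda^2}\E_Q[FF'e^{\ii\theta C}]+o(1).
\]
\end{lemma}

Let $\tilde P_1$ be the law of $(W_1,Z,T_1)$ obtained by taking $Z=a+N_2$ instead of $m+N_1$, still with $\alpha=a-Z$. Define $\tilde P_2$ in the same way from $W_2$ and $b$.

\begin{lemma}\label{l:chi}
There is a real function $C_1$ of $T_1$ such that, for fixed $\lambda$ and $\theta=\lambda/\sqrt n$, uniformly over all $F$ that depend only on $W_1$,
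\[
\E_{\tilde P_1}\Big|\E_{\tilde P_1}\big[F\,(e^{\ii\theta\|\alpha\|^2}-e^{-4\lambda^2}e^{\ii\theta C_1})\,\big|\,Z,T_1\big]\Big|\to0 .
\]
The same holds for the second side.
\end{lemma}

\noindent{\bf Step 1: The variables $\Xi$ and $\xi$.} For $l=1,2$, let
\[
L_0=\log\frac{P(W_1,W_2|Z)}{P(W_1|Z)P(W_2|Z)},\qquad L_l=\log\frac{P(W_l|Z)}{\tilde P_l(W_l|Z)},\qquad L_l'=\max\{L_l,\log(\eta/2)\}.
\]
Let $\Delta_l$ be the relative entropy of $P_Z$ with respect to the law of $Z$ under $\tilde P_l$, and let $\Delta=\Delta_1+\Delta_2$. The chain rule gives $D_l=\E L_l+\Delta_l$. Since $\E e^{-L_l}\le1$, we have $\E[L'_l-L_l]\le\eta/2$. Define
\[
\Xi=L_0+L_1'+L_2'+\Delta .
\]
Then $\E\Xi\le\delta+\eta$ by Lemma \ref{l:oz}, and $\E e^{-\Xi}\le\E_Qe^{-L_1-L_2}\le1$.

As functions of the indices, $P(W_1,W_2|Z)$ is proportional to $p(W_1,W_2)e^{-\|\alpha+\beta\|^2/8}$, and $\tilde P_1(W_1|Z)$ is proportional to $p_1(W_1)e^{-\|\alpha\|^2/4}$. The second side is similar. By (H2) there is therefore a function $\zeta$ such that $|\Xi-\xi-V|\le1/n$ on $\mathcal E$, where
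\[
\xi=\frac{\|\alpha\|^2+\|\beta\|^2}8-\frac{\langle\alpha,\beta\rangle}4-\log p_1(W_1)-\log p_2(W_2)+\zeta(Z)+\sum_{l=1}^2(L_l'-L_l).
\]
Choose $\Theta$ so that the Fourier transform $\hat\Omega$ vanishes outside $[-\Theta,\Theta]$. Put $\mathcal G=\mathcal G_0\cap\mathcal E$ and $u=\one_{\mathcal G_0}e^{-L_1'-L_2'}$. The left side of (\ref{llt}) is at most $e^{-\Delta}\E_Q[u\,\Omega(\xi-x)]$.

\noindent{\bf Step 2: The inner product.} Let $\xi_0$ be $\xi$ with $\langle\alpha,\beta\rangle$ replaced by $C$ and with the last sum deleted. That sum is nonnegative and has $Q$-mean at most $\eta$. The weight $u$ is $(2/\eta)^2$ times a sum of two products $FF'$, and every term of $\xi$ other than the inner product involves only one side. Lemma \ref{l:clt} gives, for $\theta=\lambda/\sqrt n$,
\[
\E_Q[ue^{\ii\theta\xi}]=e^{-\lambda^2/8}\,\E_Q[ue^{\ii\theta\xi_0}]+o(1).
\]
By Lemma \ref{l:decay}, the left side is $O(e^{-c\lambda^2})$ on the whole range $|\theta|\le\Theta$. Also $|\hat\Omega|\le1$ and $\hat\Omega(\lambda/\sqrt n)\to1$. Fourier inversion and dominated convergence in $\lambda$ show that, uniformly in $x$,
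\[
\E_Q[u\,\Omega(\xi-x)]=\E_Q[u\,\gamma_{n/4}(\xi_0-x)]+o(n^{-1/2})\le\E_{\tilde Q}\gamma_{n/4}(\xi_0-x)+o(n^{-1/2}).
\]
Here $\tilde Q=e^{-L_1-L_2}Q$. Under $\tilde Q$, $Z$ has law $P_Z$, and the two sides are conditionally independent with laws $\tilde P_l(\cdot|Z)$.

\noindent{\bf Step 3: The two squared norms.} If $\Delta\ge1$, then $e^{-\Delta}\gamma_{n/4}\le\gamma_{n/2}$ on $\R$, and (\ref{llt}) holds with $\varpi$ equal to the $\tilde Q$-law of $\xi_0$.

Consider the remaining $n$, for which $\Delta<1$. The $\tilde Q$-law of $(W_l,Z,T_l)$ differs from $\tilde P_l$ only in the marginal of $Z$, and its relative entropy with respect to $\tilde P_l$ is below $1$. So events of vanishing $\tilde P_l$-probability have vanishing $\tilde Q$-probability, and Lemma \ref{l:chi} also holds under $\tilde Q$.

Condition on $(Z,T_1,T_2)$, which fixes $C$ and leaves the sides independent. Apply Lemma \ref{l:chi} to each side at frequency $\theta/8$, with $F=e^{-\ii\theta\log p_l(W_l)}$. We obtain
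\[
\E_{\tilde Q}e^{\ii\theta\xi_0}=e^{-\lambda^2/8}\,\E_{\tilde Q}e^{\ii\theta\xi_1}+o(1),
\]
where $\xi_1$ is $\xi_0$ with $\|\alpha\|^2$ and $\|\beta\|^2$ replaced by $C_1$ and its second-side counterpart. Another Fourier inversion gives $\E_{\tilde Q}\gamma_{n/4}(\xi_0-x)=\E_{\tilde Q}\gamma_{n/2}(\xi_1-x)+o(n^{-1/2})$, uniformly in $x$. This proves (\ref{llt}) with $\varpi$ equal to the $\tilde Q$-law of $\xi_1$. \hfill$\blacksquare$

\section{Proofs of Lemmas}\label{a:lem}

Call a quantity {\it negligible} if it is $O(n^{1-c})$ for some $c>0$. For random vectors, write $U\approx U'$ if $\E\|U-U'\|^2$ is negligible. Say that $U$ is {\it $t$-white given $A$} if $\E D(P_{U|A}\|\gamma_t)$ is negligible. We use the following rules, in which variances and coefficients are constants.

\begin{itemize}
\item[(a)] Whiteness given $A$ implies whiteness given any function of $A$. It also implies whiteness given $(A,A')$ if $I(U;A'|A)$ is negligible. Both facts follow from the chain rule.

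\item[(b)] If $U$ is $t$-white given $A$, then $U\approx U^0$ for some $U^0\sim\gamma_t$ independent of $A$. In particular $\E[U|A]\approx0$. This follows from Talagrand's inequality \cite{Tal}, which bounds the squared quadratic Wasserstein distance between $P$ and $\gamma_t$ by $2tD(P\|\gamma_t)$.

\item[(c)] Let $U_1$ be $t_1$-white given $A$, and let $U_2$ be $t_2$-white given $(A,U_1)$. If $(c_1,c_2)\ne(0,0)$ and $c_1c_1't_1+c_2c_2't_2=0$, then $c_1U_1+c_2U_2$ is $(c_1^2t_1+c_2^2t_2)$-white given $(A,c_1'U_1+c_2'U_2)$. This is the chain rule after a linear change of variables.

\item[(d)] If $U\approx0$, then $U+N_1$ is $1$-white given any $A$, by convexity of relative entropy.

\item[(e)] If $t\le3$ and $S-X$ is $t$-white given $X$, then it is $t$-white given $S$. Indeed, (H1) gives $h(X|S)\ge h(S|X)-1$.

\item[(f)] If $U\approx U'$, then $|h(U+N_t|A)-h(U'+N_t|A)|$ is negligible.
\end{itemize}
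Rule (f) is a form of the Wasserstein continuity of entropy \cite{PW}. To check it, write $U+N_t+N'_s$ as the sum of $U'+N_t$ and $U-U'+N_s'$. Bounding the information that these two observations carry about $(U,U')$ gives
\[
h(U+N_t|A)\le h(U+N_t+N'_s|A)\le h(U'+N_t|A)+\frac{\E\|U-U'\|^2}{2s}+\frac{ns}{2t}.
\]
Now optimize $s$ and exchange $U$ and $U'$.

By Lemma \ref{l:oz}, $I_0$ is negligible, $w\approx0$, $\alpha$ is $2$-white given $W_1$, and $\beta$ is $2$-white given $W_2$. By (d) and (e), the vector
\[
B\triangleq X-Z=w+(\alpha+\beta)/2
\]
is $1$-white given $X$ and also given $Z$.

We first prove three auxiliary lemmas. The first says that $a-b$ cannot be predicted from a nearly Gaussian observation of $X$.

\begin{lemma}\label{l:pred}
Let $S$ be a function of $A$. If $S-X$ is $\frac12$-white given $X$ and also given $A$, then $\E[r|A]\approx0$.
\end{lemma}
\begin{IEEEproof}
We first show that $\E[r|Y]\approx0$ whenever $U=Y-X$ is $3$-white given $X$. Take $U^0$ from (b), and put $Z'=X+U/3+N_{2/3}$. The pair $(W_1,m+U^0/3+N_{2/3})$ has the law of $(W_1,Z)$. By (f) and a comparison of second moments, $Z'-a$ is $2$-white given $W_1$. By (c), $Y-Z'=2U/3-N_{2/3}$ is $2$-white given $(X,Z')$. By (c) again,
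\[
(Z'-a)-(Y-Z')=w-r-U/3+2N_{2/3}
\]
is white given $(W_1,Y-a)$, and hence given $Y$. Since $\E[U|Y]\approx0$ by (e), we get $\E[r|Y]\approx0$.

Now form the Markov chain $X_0,A_1,X_1,A_2,X_2,A_3,X_3$ that starts at $X_0=X$ and alternates between $P_{A|X}$ and $P_{X|A}$. Let $S_l=S(A_l)$. Each of the six increments $S_l-X_{l-1}$ and $X_l-S_l$ is $\frac12$-white given the past. So $X_3-X_0$ is $3$-white given $X_0$. By the first paragraph and $\E\|r\|^2\le n$, the correlation $\E\langle r(X_0),r(X_3)\rangle$ is negligible.

The transition operator $\mathsf K$ from $X_0$ to $X_1$ is self-adjoint and positive semidefinite on $L^2(P_X)$. H\"older's inequality for its spectral measure gives $\langle r,\mathsf Kr\rangle^3\le n^2\langle r,\mathsf K^3r\rangle$. Thus $\E\|\E[r|A]\|^2=\langle r,\mathsf Kr\rangle$ is negligible.
\end{IEEEproof}

\begin{lemma}\label{l:white}
The vectors $\alpha+N_8$ and $\beta+N_8$ are $10$-white given $Z$.
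\end{lemma}
\begin{IEEEproof}
By symmetry it suffices to treat $\beta$. Let $X'$ be a conditionally independent copy of $X$ given $(Z,W_1)$, with corresponding $W_2'$, $\beta'$ and $B'=X'-Z$. The two copies share $\alpha$, so
\begin{equation}\label{tri}
\beta+2B'\approx\beta'+2B .
\end{equation}
Since $I(X;W_2'|Z)\le I(W_1;W_2'|Z)=I_0$, the vector $B$ is $1$-white given $(Z,W_2')$. Likewise $B'$ is $1$-white given $(Z,W_2)$. By (b), take $B^0\approx B'$ with law $\gamma_1$ and independent of $(Z,W_2)$. Put $T=\beta+2B^0+2N_1'$. Then $(Z,W_2,T)$ has exactly the law of $(Z,W_2,\beta+N_8)$.

By (\ref{tri}) and (d), $U=(T-\beta')/2-B$ is $1$-white given $(X,Z,W_2')$. Let $A=(Z,W_2',T)$ and $S=Z+(T-\beta')/4$. Then $S-X=(U-B)/2$, and $A$ is equivalent to $(Z,W_2',U+B)$. By (c), $S-X$ is $\frac12$-white given $X$ and also given $A$. Since $b=X-w-r$, Lemma \ref{l:pred} and (b) give $\E[b|A]\approx S$.

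Write $\hat\beta=\E[\beta|Z,T]$ and $\hat\beta'=\E[\beta'|Z,T]$. We have shown that $4\hat\beta\approx T-\hat\beta'$. The same argument with the copies exchanged and $U=(T-\beta)/2-B'$ gives $4\hat\beta'\approx T-\hat\beta$. Hence $\hat\beta\approx T/5$.

The gradient of $\log(dP_{T|Z}/d\gamma_{10})$ at $T$ equals $(\hat\beta-T)/8+T/10=(\hat\beta-T/5)/8$. The claim now follows from the logarithmic Sobolev inequality \cite{Gross}, $D(P\|\gamma_t)\le\frac t2\E_P\|\nabla\log(dP/d\gamma_t)\|^2$.
\end{IEEEproof}

The next lemma splits the conditional law of $\alpha$ into sub-Gaussian pieces. It uses the classical optimality condition for a rate-distortion test channel \cite{Cs}.

\begin{lemma}\label{l:dec}
Fix $K>0$ and let $\omega(x)=e^{-\|x\|^2/(2K)}$. There is a first-side variable $Y$ such that, with $q=P_{Y|Z}$,
\begin{align}
&P(dy|Z,W_1)=\frac{\omega(\alpha-y)}{(q*\omega)(\alpha)}\,q(dy),\qquad\E\frac{\omega(\alpha)}{(q*\omega)(\alpha)}\le1,\label{kkt}\\
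&\E[e^{\langle v,\alpha-Y\rangle}|Z,Y]\le e^{K\|v\|^2/2}\quad\text{for all }v\in\R^n.\label{sg}
\end{align}
If $K=20$, then $Y\approx0$. The same holds for the second side, with $Y'$ and $q'$.
\end{lemma}
\begin{IEEEproof}
Condition on $Z$, and maximize $\E\log(q*\omega)(\alpha)$ over sub-probability measures $q$. They form a compact metrizable set in the vague topology. The objective is upper semicontinuous by Fatou's lemma and is finite at the unit mass at $0$. So a maximizer exists, and it can be chosen measurably in $Z$ \cite{BP}. It has mass $1$, since scaling $q$ up increases the objective.

Mixing $q$ with a small point mass at $y$ and applying Fatou's lemma gives
\[
\E\big[\omega(\alpha-y)/(q*\omega)(\alpha)\,\big|\,Z\big]\le1\quad\text{for all }y.
\]
The left side integrates to $1$ against $q$, so equality holds $q$-almost everywhere. Thus the kernel in (\ref{kkt}) has output law $q$. The inequality at $0$ completes (\ref{kkt}), and the inequality at $y+Kv$ is (\ref{sg}).

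By (\ref{sg}), given $(Z,Y)$ the vector $\alpha$ has mean $Y$ and covariance at most $K$ times the identity. Comparing $q$ with the unit mass at $0$ yields
\[
I(W_1;Y|Z)\le\frac{\E\|\alpha\|^2-\E\|\alpha-Y\|^2}{2K}=\frac{\E\|Y\|^2}{2K}.
\]
On the other hand,
\[
\frac{\E\|Y\|^2}{20}\le\E D(P_{\alpha+N_8|Z,Y}\|\gamma_{10})\le\E D(P_{\alpha+N_8|Z}\|\gamma_{10})+I(W_1;Y|Z).
\]
For $K=20$, Lemma \ref{l:white} gives $Y\approx0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{l:decay}]
Take $Y,Y'$ from Lemma \ref{l:dec} with $K=1/(324\Theta^2)$. Let $\ell=\log(dP_{\beta+N_8|Z}/d\gamma_{10})$ and $\ell_2=\E[\max\{\ell(\beta+N_8),0\}|Z,W_2]$. Define $\ell_1$ in the same way from $\alpha$. Put $K_0=1+3/(2K)$, and define $\rho$ by $\sqrt{4e\rho}=e^{-2K_0-2}$. Let $\mathcal G_0$ be the union of
\[
\{\|\alpha-Y\|^2\ge\rho n,\ \ell_2\le n/\log n\}\quad\text{and}\quad\{\|\alpha-Y\|^2<\rho n,\ \ell_1\le n/\log n,\ \|\beta-Y'\|^2\ge\rho n\}.
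\]

\noindent{\bf Part 1: The probability of $\mathcal G_0$.} The negative part of a log-likelihood ratio has mean at most $1$. So $\E\ell_1$ and $\E\ell_2$ are negligible by Lemma \ref{l:white}, and the conditions on $\ell_1,\ell_2$ fail with probability $O(n^{-c})$. It remains to bound the probability that $\|\alpha-Y\|^2$ and $\|\beta-Y'\|^2$ are both below $\rho n$.

By (b), (\ref{kkt}) and Markov's inequality, the following hold outside an event of probability $O(n^{-c})$: $\|w\|^2\le\rho n$, $\|\alpha\|^2\le3n$, $\|\beta\|^2\le3n$, and both $(q*\omega)(\alpha)$ and $(q'*\omega)(\beta)$ are at least $e^{-K_0n}$. The law of $(Y,Y')$ given $(X,Z)$ is then at most $e^{2K_0n}q\times q'$. So the conditional probability in question is at most $e^{2K_0n}\chi(B)$, where
\[
\chi(x)=(q\times q')\{(y,y'):\|x-(y+y')/2\|^2\le4\rho n\}.
\]
A ball of squared radius $4\rho n$ has $\gamma_1$-measure at most $(4e\rho)^{n/2}$. Hence $\{\chi>e^{-(2K_0+1)n}\}$ has $\gamma_1$-measure at most $e^{-n}$. Since $B$ is $1$-white given $Z$, the data processing inequality shows that $B$ falls in this set with probability $O(n^{-c})$. Outside it, $e^{2K_0n}\chi(B)\le e^{-n}$.

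\noindent{\bf Part 2: The Fourier bound.} We treat the first product event. The second is handled by exchanging the sides. Assume $\theta\ne0$, work under $Q$, and condition on $(Z,Y)$. Put $\alpha^\circ=\alpha-Y$ and
\[
\Phi(z)=\E\big[F\,\one\{\|\alpha^\circ\|^2\ge\rho n\}\,e^{\ii\theta\langle\alpha^\circ,z\rangle}\big],\qquad z\in\mathbb C^n,
\]
with the bilinear pairing. By (\ref{sg}), $\Phi$ is entire. It suffices to bound $\E[|\Phi(\beta)|\one\{\ell_2\le n/\log n\}]$.

Let $k=\lfloor1/(324K\theta^2)\rfloor\ge1$. The function $\log|\Phi|$ is subharmonic on complex lines, and the law of $N_8+\ii N_8'$ is invariant under multiplication by unit complex numbers. Thus $\log|\Phi(\beta)|$ is at most the average of $\log|\Phi(\beta+N_8+\ii N_8')|$ over the noise. Jensen's inequality and the definition of $\ell$ give
\begin{equation}\label{psh}
\E\big[|\Phi(\beta)|^{2k}e^{-\ell_2}\big]\le\E\big[|\Phi(\beta+N_8+\ii N_8')|^{2k}e^{-\ell(\beta+N_8)}\big]=\E|\Phi(N_{10}+\ii N_8')|^{2k}.
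\end{equation}

Let $S,S'$ be independent sums of $k$ independent copies of $\alpha^\circ$. Let $\mathcal A$ be the event that every summand of $S$ has squared norm at least $\rho n$. Expand the power in (\ref{psh}) and integrate over the Gaussian vectors first. Fubini's theorem applies by (\ref{sg}) and $kK\theta^2\le1/324$. Since
\[
-5\|S-S'\|^2+4\|S+S'\|^2\le-\|S\|^2+18\langle S,S'\rangle,
\]
the right side of (\ref{psh}) is at most
\[
\E\big[\one_{\mathcal A}e^{-\theta^2\|S\|^2+18\theta^2\langle S,S'\rangle}\big]\le\E\big[\one_{\mathcal A}e^{-(1-162kK\theta^2)\theta^2\|S\|^2}\big]\le\E\big[\one_{\mathcal A}e^{-\theta^2\|S\|^2/2}\big].
\]
For $t>0$ and $s\in\R^n$, (\ref{sg}) gives
\[
\E\big[\one\{\|\alpha^\circ\|^2\ge\rho n\}e^{-t\|s+\alpha^\circ\|^2}\big]\le e^{-t\rho n}e^{-t(1-2Kt)\|s\|^2}.
\]
Apply this $k$ times, starting from $t=\theta^2/2$. The coefficient $t$ stays above $\theta^2/4$, because $kK\theta^2\le1/2$. So (\ref{psh}) is at most $e^{-k\theta^2\rho n/4}$. By H\"older's inequality and $1/(2k)\le324K\theta^2$,
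\[
\E\big[|\Phi(\beta)|\one\{\ell_2\le n/\log n\}\big]\le\exp\Big(\theta^2n\Big(\frac{324K}{\log n}-\frac\rho8\Big)\Big).
\]
For large $n$ this is at most $e^{-\rho n\theta^2/16}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{l:clt}]
Take new variables $Y,Y'$ from Lemma \ref{l:dec} with $K=20$, and work under $Q$. Put $\alpha^\circ=\alpha-Y$. Since $Y\approx0$, we have $\|\alpha^\circ\|^2/n\to2$ in probability. For $x\in\R^n$, let
\[
\Phi(x)=\E[Fe^{\ii\theta\langle\alpha^\circ,x\rangle}|Z,Y].
\]
By (\ref{sg}), $\Phi$ has Lipschitz constant at most $\sqrt{20}\,|\theta|=O(n^{-1/2})$.

Under $Q$, the vector $\beta+N_8$ is $10$-white given $(Z,Y)$. By (b) and the Gaussian Poincar\'e inequality, $\Phi(\beta+N_8)$ is within $o(1)$ in $L^1$ of
\[
\int\Phi\,d\gamma_{10}=\E[Fe^{-5\theta^2\|\alpha^\circ\|^2}|Z,Y]=e^{-10\lambda^2}\E[F|Z,Y]+o(1).
\]
Averaging $\Phi(\beta+N_8)$ over $N_8$ alone inserts the factor $e^{-4\theta^2\|\alpha^\circ\|^2}$ and gives $e^{-8\lambda^2}\Phi(\beta)+o(1)$. Therefore $\Phi(\beta)=e^{-2\lambda^2}\E[F|Z,Y]+o(1)$ in $L^1$. Multiplying by $F'e^{\ii\theta\langle Y,\beta\rangle}$ and taking expectations proves the claim with $\langle Y,\beta\rangle$ in place of $C$.

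To replace $\langle Y,\beta\rangle$, we condition on weak noisy observations, a device familiar from stochastic localization \cite{AM}. By (\ref{sg}), each of $\langle Y,\beta\rangle$, $\langle Y,T_2\rangle$ and $\langle T_1,Y'\rangle$ differs from $\langle Y,Y'\rangle$ by a variable with second moment at most $(20+\log n)(\E\|Y\|^2+\E\|Y'\|^2)=o(n)$. Given $(Z,T_1,T_2)$, the variables $\langle Y,T_2\rangle$ and $\langle T_1,Y'\rangle$ are independent. The conditional variance of the first is thus at most the conditional second moment of their difference. With $C=\E_Q[\langle Y,T_2\rangle|Z,T_1,T_2]$ we obtain $\E_Q(\langle Y,\beta\rangle-C)^2=o(n)$, which completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{l:chi}]
By linearity we may assume $0\le F\le1$. For complex $t$ with positive real part, let $\gamma_t(x)=(2\pi t)^{-n/2}e^{-\|x\|^2/(2t)}$ and $\Psi_t(z)=\E[F\,\gamma_t(z-a)]$.

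\noindent{\bf Part 1.} We show that $\int\|\nabla\Psi_{9/5}\|=o(\sqrt n)$. Under the original law, put $Z'=Z+(\alpha+N_8)/5$. By Lemma \ref{l:white}, $Z'-Z$ is $\frac25$-white given $Z$. So $h(Z|Z')\le h(Z'-Z)$ exceeds $h(Z'|Z)$ by at most a negligible amount. With (\ref{hZ}), this shows that $h(Z')$ is at least $h(X)$ minus a negligible amount. Since $Z'=a-\frac45\alpha+\frac15N_8$, rules (b) and (f) give the same lower bound for $h(a+N_{8/5})$.

Put $S=a+N_{8/5}+N_{1/5}$. By (H1), $I(N_{1/5};S)=h(S)-h(a+N_{8/5})$ is negligible. By (a), $N_{1/5}$ is white given $S$ together with a Bernoulli variable of parameter $F$. Hence $\E[FN_{1/5}|S]\approx0$, uniformly in $F$. Finally, $\int\|\nabla\Psi_{9/5}\|=5\,\E\|\E[FN_{1/5}|S]\|$.

\noindent{\bf Part 2.} Let $s=\log n$ and $t=2s/(2+s)$, so that $t\to2$. Define $t'$ by $1/t'=1/t-2\ii\theta$. Then $|t'-t|=O(n^{-1/2})$. For $\tau$ on the segment from $t$ to $t'$ and $\tau_0=\tau-9/5$, the heat equation gives
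\[
\partial_\tau\Psi_\tau=\frac12\sum_{l=1}^n\partial_l\Psi_{9/5}*\partial_l\gamma_{\tau_0}.
\]
We have $|\gamma_{\tau_0}|=(|\tau_0|/\mathrm{Re}\,\tau_0)^{n/2}\,\gamma_{|\tau_0|^2/\mathrm{Re}\,\tau_0}$. The prefactor is bounded, since $\mathrm{Re}\,\tau_0\to1/5$ and $\mathrm{Im}\,\tau_0=O(n^{-1/2})$. Thus $\int|\langle v,\nabla\gamma_{\tau_0}\rangle|=O(\|v\|)$ for every $v$. Part 1 now gives $\int|\partial_\tau\Psi_\tau|=o(\sqrt n)$, and so
\begin{equation}\label{heat}
\int|\Psi_{t'}-\Psi_t|\to0 .
\end{equation}

\noindent{\bf Part 3.} Work under $\tilde P_1$, and put $Z_1=Z+2T_1/(2+s)$. The vector $Z_1-a$ has law $\gamma_t$, and $W_1$, $Z_1-a$ and $T_1$ are mutually independent. Moreover,
\[
\frac{\gamma_{t'}(x)}{\gamma_t(x)}=(1-2\ii\theta t)^{n/2}e^{\ii\theta\|x\|^2}=e^{4\lambda^2+o(1)}e^{\ii\theta(\|x\|^2-nt)}.
\]
Therefore (\ref{heat}) says that $\E[F(e^{\ii\theta(\|Z_1-a\|^2-nt)}-e^{-4\lambda^2})|Z_1]\to0$ in $L^1$. By independence, we may condition on $(Z_1,T_1)$ instead, which is equivalent to $(Z,T_1)$. Finally,
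\[
\|\alpha\|^2=\|a-Z_1\|^2+\frac4{2+s}\langle a-Z_1,T_1\rangle+\frac{4\|T_1\|^2}{(2+s)^2},
\]
and the middle term has second moment $16nt/(2+s)=o(n)$. The lemma follows with $C_1=nt+4\|T_1\|^2/(2+s)^2$.
\end{IEEEproof}

\end{document}
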